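# A short proof of the functional central limit theorem and bias bounds for Silverman's smoothed functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhao (2011) proved that the estimation errors of Silverman's smoothed functional principal components consist of a deterministic part with explicit bounds and a random part that satisfies a functional central limit theorem in the smoothing parameter. We give a short, self-contained proof of both results under the same assumptions. The curves are independent, identically distributed and fully observed, with a finite fourth moment. The leading eigenvalues are simple, and their eigenfunctions have square integrable second derivatives. The bias bounds come from inserting three test functions into one variational equation. The limit theorem comes from a perturbation identity whose remainder is uniform in the smoothing parameter. The results hold on an explicit compact interval of smoothing parameters containing the original one, with smaller constants and an explicit Gaussian limit.

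*AMS subject classifications:* primary 62H25, 62G20; secondary 60F17

*Keywords:* Functional PCA; Roughness penalty; Convergence rates; Functional central limit theorem; Perturbation of eigenfunctions

## 1. Introduction

The eigenfunctions of a sample covariance operator are often rough, so functional principal component analysis is usually combined with smoothing (see Chapter 9 in [13]). Silverman [14] proposed to add a roughness penalty, weighted by a parameter $\alpha\ge0$, to the norm in which the components are defined. He proved that the resulting estimators are consistent.

Qi and Zhao [12] developed the asymptotic theory of this method. Their Theorem 4.1 bounds the bias caused by the penalty. Their Theorem 4.2 shows that the random errors of the first $K$ eigenvalues and eigenfunctions, multiplied by $\sqrt n$, converge weakly as processes indexed by $\alpha\in[0,\alpha_0]$. Their proofs run through twenty lemmas and use unbounded operators, spectral measures, contour integrals of resolvents and a construction with stopping times. Lakraj and Ruymgaart [9] later studied the consistency and asymptotic distribution of Silverman's estimators in an abstract Hilbert space by perturbation theory. The full text of [9] was not available to us, so we make no detailed comparison with it.

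In this paper we prove both theorems of [12], under the same assumptions, from three elementary lemmas. There are three simplifications.

First, we write the smoothing operator in a basis that diagonalizes the penalty. Its continuity in $\alpha$ is then a case of dominated convergence. Second, we test the variational equation against the part of the smoothed eigenfunction that is orthogonal to the first $k$ true eigenfunctions. This single inequality bounds both that part and the roughness of the smoothed eigenfunction. Third, we expand the eigenfunctions directly, without a resolvent series. The error process is then one bounded linear image of the covariance error, up to a uniformly quadratic remainder.

Most of the tools are known. The half-smoothing operator is due to Silverman [14], and diagonalizing a roughness penalty goes back to Demmler and Reinsch [4]. Lemma 2 is classical first order perturbation theory [8]. Its first inequality is essentially Lemma 4.3 in [2], and expansions of the same kind appear in [5], Chapter 5 of [7], and [15]. The transfer of a limit theorem from an operator to its eigenelements is found in [3,11] and, recently, in [6]. Lemma 3 uses the usual path lifting argument. The max–min estimate (5.4), and the use of the true eigenfunctions as test functions, are taken from [12]. Our contribution is the shorter route, in particular the bias argument based on (5.6).

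Section 2 fixes the notation and assumptions. Section 3 describes Silverman's method. The results are stated in Section 4 and proved in Section 5.

## 2. Notations and main assumptions

Let $H=L^2([a,b])$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $W$ be the space of functions $f$ such that $f,f'$ are absolutely continuous and $f''\in H$. For $f,v\in W$, put
$$[f,v]=(f'',v''),\qquad (f,v)_\alpha=(f,v)+\alpha[f,v],\qquad \|f\|_\alpha^2=(f,f)_\alpha .$$
For $\alpha>0$, $W_\alpha$ denotes $W$ with this inner product, and we set $W_0=H$. We write $N(f)=f/\|f\|$ for $f\ne0$, and $f\otimes v$ for the operator $h\mapsto(v,h)f$.

The operator norm is also denoted by $\|\cdot\|$. Let $F$ be the separable Hilbert space of self-adjoint Hilbert–Schmidt operators on $H$, with norm $\|\cdot\|_F\ge\|\cdot\|$. Let $F_+$ be the set of its nonnegative elements. The eigenvalues $\mu_1(A)\ge\mu_2(A)\ge\cdots\ge0$ of $A\in F_+$ satisfy the max–min principle and its consequence, Weyl's inequality:
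$$\mu_k(A)=\max_{\dim V=k}\ \min_{0\ne u\in V}\frac{(u,Au)}{\|u\|^2},\qquad |\mu_k(A')-\mu_k(A)|\le\|A'-A\|. \tag{2.1}$$

Let $X_1,\dots,X_n$ be independent copies of a measurable process $X$ on $[a,b]$, with mean $\nu$ and sample mean $\bar X$. The covariance operator and its sample version are
$$\Gamma=E[(X-\nu)\otimes(X-\nu)],\qquad \hat\Gamma_n=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).$$
Write $\lambda_j=\mu_j(\Gamma)$, and fix corresponding orthonormal eigenfunctions $\gamma_j$. Fix a positive integer $K$. The following assumptions are those of [12].

**Assumption 1.** $E\|X\|^4<\infty$.

**Assumption 2.** $\lambda_1>\lambda_2>\cdots>\lambda_K>\lambda_{K+1}$.

**Assumption 3.** $\gamma_1,\dots,\gamma_K\in W$.

**Remark.** Besides (2.1), we use the spectral theorem for compact self-adjoint operators, the continuous mapping theorem, Slutsky's lemma [1], and the central limit theorem in Hilbert space (Chapter 10 in [10]). The last of these states that if $\xi_i$ are i.i.d. in a separable Hilbert space and $E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}(\xi_i-E\xi_i)$ converges in distribution to the centered Gaussian element with the covariance of $\xi_1$.

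Lemma 1 below provides an orthonormal basis $\{e_j\}$ of $H$ and numbers $\rho_j\ge0$ such that
$$W=\Big\{f\in H:\sum_j\rho_j(f,e_j)^2<\infty\Big\},\qquad [f,f]=\sum_j\rho_j(f,e_j)^2 . \tag{2.2}$$
The half-smoothing operator is the injective self-adjoint contraction defined by
$$S_\alpha e_j=s_j(\alpha)e_j,\qquad s_j(\alpha)=(1+\alpha\rho_j)^{-1/2}. \tag{2.3}$$

## 3. Silverman's approach to smoothed functional PCA

Given $C\in F_+$ and $\alpha\ge0$, choose $f_1,f_2,\dots$ successively so that $f_k$ attains
$$\max\left\{\frac{(f,Cf)}{\|f\|_\alpha^2}:\ f\in W_\alpha,\ \|f\|=1,\ (f,f_j)_\alpha=0\text{ for }j<k\right\}. \tag{3.1}$$
For $C=\hat\Gamma_n$, the maxima and maximizers are Silverman's estimators $\hat\lambda_k^{[\alpha]}$ and $\hat\gamma_k^{[\alpha]}$. For $C=\Gamma$, they are denoted by $\lambda_k^{[\alpha]}$ and $\gamma_k^{[\alpha]}$.

**Theorem 3.1.** *For every $C\in F_+$ and $\alpha\ge0$, the problems (3.1) have solutions. The $k$-th maximum is $\mu_k=\mu_k(S_\alpha CS_\alpha)$. The solutions are exactly $f_k=N(S_\alpha u_k)$, where $u_1,u_2,\dots$ are orthonormal eigenfunctions of $S_\alpha CS_\alpha$ for $\mu_1,\mu_2,\dots$. Moreover,*
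$$(Cf_k,v)=\mu_k(f_k,v)_\alpha\qquad\text{for all }v\in W_\alpha. \tag{3.2}$$

## 4. Asymptotic theory

For $1\le k\le K$, put
$$L_k=\max_{j\le k}\|\gamma_j''\|,\qquad g_k=\lambda_k-\lambda_{k+1},\qquad g_0=\infty .$$
Fix any finite $\bar\alpha>0$ such that
$$4k\bar\alpha L_k^2\lambda_k\le\min(g_{k-1},g_k),\qquad 1\le k\le K, \tag{4.1}$$
and let $J=[0,\bar\alpha]$. For a Banach space $B$, let $C_B(J)$ be the space of continuous maps $J\to B$ with the supremum norm.

**Remark.** The number $\alpha_0$ defined in (4.3) of [12] satisfies
$$\alpha_0\le\frac{g_k}{(8\sqrt k+16k)L_k^2\lambda_k}\quad(k\ge1),\qquad \alpha_0\le\frac{g_{k-1}}{4\sqrt{2k(k-1)}\,L_k^2\lambda_k}\quad(k\ge2).$$
Since $2k(k-1)\ge k^2$ for $k\ge2$, we may take $\bar\alpha=\alpha_0$. In the degenerate case $L_K=0$, the formula for $\alpha_0$ gives no finite value, and every finite $\bar\alpha$ satisfies (4.1).

We first bound the bias terms.

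**Theorem 4.1.** *Suppose that Assumptions 1–3 and (4.1) hold, and let $1\le k\le K$. For every $\alpha\in J$, the eigenvalue $\lambda_k^{[\alpha]}$ is simple, and there is a unique choice of $\gamma_k^{[\alpha]}$ with $(\gamma_k^{[\alpha]},\gamma_k)>0$. This choice is continuous in $\alpha$. With $\theta=\alpha L_k^2\lambda_k$,*
$$0\le\lambda_k-\lambda_k^{[\alpha]}\le\min(k,\tfrac32)\,\theta, \tag{4.2}$$
$$\|\gamma_k^{[\alpha]}-\gamma_k\|\le\sqrt{\frac{2\theta}{g_k}}+\frac{2\sqrt{k-1}\,\theta}{g_{k-1}}. \tag{4.3}$$

**Remark.** In this notation, the two bounds in Theorem 4.1 of [12] are
$$\sqrt{2k}\,\theta\,(1+O(\cdot))\qquad\text{and}\qquad\sqrt{\frac{4\sqrt{2k}\,\theta}{g_k}}+\frac{2\sqrt{k(k-1)}\,\theta}{g_{k-1}}\sqrt{1+\frac{2\|\Gamma\|}{g_k}}.$$
Both follow from (4.2) and (4.3). The $O$-term can be dropped, because $\min(k,\frac32)\le\sqrt{2k}$.

We turn to the variation terms. Let
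$$\Omega_0=\{\text{for some }\alpha\in J,\ \hat\lambda_1^{[\alpha]},\dots,\hat\lambda_{K+1}^{[\alpha]}\text{ are not all distinct}\}.$$
As in [12], we set $\hat\gamma_k^{[\alpha]}=0$ on $\Omega_0$.

Let $R_k(\alpha)$ be zero on the kernel of $\lambda_k^{[\alpha]}I-S_\alpha\Gamma S_\alpha$, and equal to the inverse of this operator on the orthogonal complement of the kernel. For $D\in F$, define
$$(\mathcal LD)_k(\alpha)=\left(\frac{(\gamma_k^{[\alpha]},D\gamma_k^{[\alpha]})}{\|\gamma_k^{[\alpha]}\|_\alpha^2},\ \ \big(I-\gamma_k^{[\alpha]}\otimes\gamma_k^{[\alpha]}\big)S_\alpha R_k(\alpha)S_\alpha D\gamma_k^{[\alpha]}\right). \tag{4.4}$$
Let $Z$ be the centered Gaussian element of $F$ with the covariance of $(X-\nu)\otimes(X-\nu)$, and put $\mathcal B=\prod_{k=1}^K\big(C_{\mathbb R}(J)\times C_H(J)\big)$.

**Theorem 4.2.** *Suppose that Assumptions 1–3 and (4.1) hold. Then $\Omega_0$ is measurable and $P(\Omega_0)\to0$. The signs of the $\hat\gamma_k^{[\alpha]}$ can be chosen on $\Omega_0^c$ so that*
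$$V_n=\Big\{\big(\sqrt n(\hat\lambda_k^{[\alpha]}-\lambda_k^{[\alpha]}),\ \sqrt n(\hat\gamma_k^{[\alpha]}-\gamma_k^{[\alpha]})\big):\ 1\le k\le K,\ \alpha\in J\Big\}$$
*is a measurable random element of $\mathcal B$. The map $\mathcal L:F\to\mathcal B$ is linear and bounded, and $V_n$ converges in distribution in $\mathcal B$ to the centered Gaussian element $\mathcal LZ$.*

**Remark.** (1) Taking $\bar\alpha=\alpha_0$ gives Theorem 4.2 of [12], with the eigenvalues and eigenfunctions converging jointly.

(2) Display (4.6) of [12] lists only the first $K$ eigenvalues in the definition of $\Omega_0$. The proof of Lemma 14 there also requires each of them to have multiplicity one, and this is the definition we use. The requirement is needed because $\hat\gamma_K^{[\alpha]}$ can jump where $\hat\lambda_K^{[\alpha]}$ meets $\hat\lambda_{K+1}^{[\alpha]}$.

(3) The limit (4.4) corrects the covariance operators given in Lemmas 18 and 19 of [12]. In (5.53) there, the eigenvalue is written as a quadratic form in the eigenprojection instead of in the operator. The first term of (5.55) there is discarded, although it produces the factor $I-\gamma_k^{[\alpha]}\otimes\gamma_k^{[\alpha]}$ in (4.4). Neither point affects the statement of their Theorem 4.2.

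The rates of convergence and asymptotic normality follow.

**Corollary 4.1.** *Under the conditions of Theorem 4.2, for $1\le k\le K$ and uniformly in $\alpha\in J$, the errors $|\hat\lambda_k^{[\alpha]}-\lambda_k|$ and $\|\hat\gamma_k^{[\alpha]}-\gamma_k\|$ are at most $O_p(n^{-1/2})$ plus the right-hand sides of (4.2) and (4.3), respectively.*

**Corollary 4.2.** *Under the conditions of Theorem 4.2, let $\alpha_n\in J$ be possibly random. If $\alpha_n=o_p(n^{-1/2})$, then $\{\sqrt n(\hat\lambda_k^{[\alpha_n]}-\lambda_k)\}_{k\le K}$ converges in distribution to $\{(\gamma_k,Z\gamma_k)\}_{k\le K}$. If $\alpha_n=O_p(n^{-1})$, then $\{\sqrt n(\hat\gamma_k^{[\alpha_n]}-\gamma_k)\}_{k\le K}$ converges in distribution to $\{R_k(0)Z\gamma_k\}_{k\le K}$.*

**Remark.** These are the limits of the unsmoothed estimators [3]. For the eigenfunctions, [12] assumes the stronger condition $\alpha_n=o_p(n^{-1})$.

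## 5. Proofs

**Lemma 1.** *There exist an orthonormal basis $\{e_j\}$ of $H$ and numbers $\rho_j\ge0$ satisfying (2.2). The operator $S_\alpha$ is an isometry of $H$ onto $W_\alpha$. The maps $(\alpha,f)\mapsto S_\alpha f\in H$ and $(\alpha,C)\mapsto S_\alpha CS_\alpha\in F$ are jointly continuous on $[0,\infty)\times H$ and $[0,\infty)\times F$.*

**Proof.** Every $f\in W$ has the form $\ell+Tf''$, where $\ell$ is affine and $Th(t)=\int_a^t(t-s)h(s)\,ds$ is a compact operator on $H$. The norm $\|f\|_1$ is equivalent to $\|\ell\|+\|f''\|$. Hence $W_1$ is complete, and the inclusion $\iota:W_1\to H$ is compact. Its range is dense.

The spectral theorem, applied to the injective contraction $\iota^*\iota$, gives an orthogonal basis $\{e_j\}$ of $W_1$ and numbers $\rho_j\ge0$ with
$$(f,e_j)_1=(1+\rho_j)(f,e_j),\qquad f\in W.$$
Scaled so that $\|e_j\|=1$, the $e_j$ are orthonormal in $H$, and they are complete in $H$ by density. Parseval's identity in $W_1$ and in $H$ now gives (2.2). The isometry follows from (2.2) and (2.3).

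By dominated convergence, as $\beta\to\alpha$,
$$\|S_\beta f-S_\alpha f\|^2=\sum_j\big(s_j(\beta)-s_j(\alpha)\big)^2(f,e_j)^2\to0,$$
$$\|S_\beta CS_\beta-S_\alpha CS_\alpha\|_F^2=\sum_{i,j}\big(s_i(\beta)s_j(\beta)-s_i(\alpha)s_j(\alpha)\big)^2(e_i,Ce_j)^2\to0.$$
Joint continuity follows because both maps are linear contractions in their second argument. □

**Proof of Theorem 3.1.** Substitute $f=N(S_\alpha u)$. By the isometry, the quotient in (3.1) becomes $(u,S_\alpha CS_\alpha u)/\|u\|^2$, and orthogonality in $W_\alpha$ becomes orthogonality in $H$. The spectral theorem solves these problems. Finally, for $w\in H$,
$$(CS_\alpha u_k,S_\alpha w)=\mu_k(u_k,w)=\mu_k(S_\alpha u_k,S_\alpha w)_\alpha,$$
which gives (3.2). □

**Lemma 2.** *Let $A,A'\in F_+$, $\Delta=A'-A$, $\mu=\mu_k(A)$ and $\delta=\mu_k(A')-\mu$. Suppose that*
$$g=\min\{\mu_{k-1}(A)-\mu,\ \mu-\mu_{k+1}(A)\}>0,$$
*where the first entry is omitted if $k=1$. Let $u,u'$ be unit eigenfunctions of $A,A'$ for their $k$-th eigenvalues, with $(u,u')\ge0$. Put*
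$$R=(\mu I-A+u\otimes u)^{-1}-u\otimes u. \tag{5.1}$$
*Then*
$$\|u'-u\|\le\frac{3\|\Delta\|}{g},\qquad|\delta-(u,\Delta u)|\le\frac{6\|\Delta\|^2}{g},\qquad\|u'-u-R\Delta u\|\le\frac{10\|\Delta\|^2}{g^2}. \tag{5.2}$$

**Proof.** The operator $R$ vanishes on $u$ and inverts $\mu I-A$ on $u^\perp$. Thus $\|R\|\le1/g$ and $R(\mu I-A)=I-u\otimes u$. By (2.1), $\|\Delta-\delta I\|\le2\|\Delta\|$. The eigenvalue equation for $u'$ can be written as
$$(\mu I-A)u'=(\Delta-\delta I)u'. \tag{5.3}$$
Put $c=(u,u')\in[0,1]$ and $d=u'-u$. Applying $R$ to (5.3) gives $u'-cu=R(\Delta-\delta I)u'$. Hence
$$\|d\|^2=2(1-c)\le2(1-c^2)=2\|u'-cu\|^2\le8\|\Delta\|^2/g^2 .$$
Since $u'-cu=d+\frac12\|d\|^2u$ and $Ru=0$, the same identity reads
$$d-R\Delta u=R(\Delta-\delta I)d-\tfrac12\|d\|^2u .$$
The inner product of (5.3) with $u$ gives
$$\delta-(u,\Delta u)=(u,(\Delta-\delta I)d).$$
The last three displays imply (5.2). □

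The next lemma settles the choice of signs and the measurability. We use a standard consequence of the compactness of $J$: if $Y$ is a metric space and $\varphi:J\times Y\to B$ is jointly continuous, then $y\mapsto\varphi(\cdot,y)$ is continuous from $Y$ to $C_B(J)$. Define
$$U=\{C\in F_+:\ \mu_1(S_\alpha CS_\alpha)>\cdots>\mu_{K+1}(S_\alpha CS_\alpha)\text{ for all }\alpha\in J\}.$$

**Lemma 3.** *The set $U$ is open in $F_+$. Given $k\le K$ and $C_0\in U$, there is a Borel map $C\mapsto u_C$ from $U$ to $C_H(J)$, continuous at $C_0$, such that $u_C(\alpha)$ is a unit eigenfunction for the $k$-th eigenvalue of $S_\alpha CS_\alpha$.*

**Proof.** The eigenvalues are jointly continuous in $(\alpha,C)$ by Lemma 1 and (2.1), so $U$ is open. By the first bound in (5.2), the $k$-th eigenprojection $\Pi(\alpha,C)$ is jointly continuous in operator norm on $J\times U$. Hence, for $w\in C_H(J)$, the set
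$$U_w=\{C\in U:\ \Pi(\alpha,C)w(\alpha)\ne0\text{ for all }\alpha\in J\}$$
is open, and $C\mapsto N(\Pi(\cdot,C)w(\cdot))$ is continuous from $U_w$ to $C_H(J)$.

These sets cover $U$. Indeed, fix $C$ and choose $0=\tau_0<\dots<\tau_m=\bar\alpha$ with $\|\Pi(\alpha,C)-\Pi(\tau_i,C)\|<1$ on $[\tau_i,\tau_{i+1}]$. Start from a nonzero $w(0)$ in the range of $\Pi(0,C)$, and set successively
$$w(\alpha)=\Pi(\alpha,C)w(\tau_i),\qquad\alpha\in[\tau_i,\tau_{i+1}].$$
Then $w$ is continuous and lies in the range of $\Pi(\cdot,C)$. It never vanishes, since $\|w(\alpha)-w(\tau_i)\|<\|w(\tau_i)\|$ on each piece. So $C\in U_w$.

As $U$ is a separable metric space, there is a countable subcover $U_{w_1},U_{w_2},\dots$, and we may arrange that $C_0\in U_{w_1}$. Put $u_C=N(\Pi(\cdot,C)w_j(\cdot))$, where $j$ is the first index with $C\in U_{w_j}$. This map is Borel, and it is continuous on $U_{w_1}$. □

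**Proof of Theorem 4.1.** By (4.1), $k\theta\le\frac14\min(g_{k-1},g_k)$. By the Cauchy–Schwarz inequality, $\|v''\|\le\sqrt m\,L_k\|v\|$ for $v\in\operatorname{span}(\gamma_1,\dots,\gamma_m)$ and $m\le k$.

By (2.1) and the isometry, $\lambda_j^{[\alpha]}$ is the max–min of $(v,\Gamma v)/\|v\|_\alpha^2$ over the $j$-dimensional subspaces of $W_\alpha$. Hence $\lambda_j^{[\alpha]}\le\lambda_j$ for all $j$. Taking the subspace $\operatorname{span}(\gamma_1,\dots,\gamma_k)$, we find that $\mu=\lambda_k^{[\alpha]}$ satisfies
$$\lambda_k\ge\mu\ge\frac{\lambda_k}{1+\alpha kL_k^2}\ge\lambda_k-k\theta\ge\lambda_{k+1}+\tfrac34g_k . \tag{5.4}$$
In particular $\lambda_k^{[\alpha]}>\lambda_{k+1}^{[\alpha]}$ for all $k\le K$ and $\alpha\in J$. Thus $\Gamma\in U$.

The bounds are trivial for $\alpha=0$, so let $\alpha>0$. Take $f=\gamma_k^{[\alpha]}$ with $c=(f,\gamma_k)\ge0$, and decompose it orthogonally in $H$:
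$$f=h+c\gamma_k+q,\qquad h\in\operatorname{span}(\gamma_1,\dots,\gamma_{k-1}),\qquad q\perp\gamma_1,\dots,\gamma_k .$$
All three parts lie in $W$. Put $p=h+c\gamma_k$ and $r=\|p''\|$. Equation (3.2) states that
$$(\Gamma f,v)-\mu(f,v)=\alpha\mu[f,v],\qquad v\in W. \tag{5.5}$$
We insert $q$, $h$ and $\gamma_k$ in turn.

*Take $v=q$.* Since $(\Gamma f,q)=(\Gamma q,q)\le\lambda_{k+1}\|q\|^2$, (5.4) and (5.5) give
$$\tfrac34g_k\|q\|^2\le-\alpha\mu[f,q]=\alpha\mu\big([f,p]-[f,f]\big)\le\alpha\mu\|f''\|\,(r-\|f''\|). \tag{5.6}$$
The left side is nonnegative, and the right side is at most $\alpha\lambda_kr^2/4$. Therefore
$$\|f''\|\le r,\qquad\|q\|^2\le\frac{\alpha\lambda_kr^2}{3g_k}.$$

*Take $v=h$.* For $k\ge2$ we have $(\Gamma f,h)\ge\lambda_{k-1}\|h\|^2$, so $g_{k-1}\|h\|^2\le\alpha\lambda_kr\sqrt{k-1}\,L_k\|h\|$. For $k=1$ we have $h=0$. In both cases
$$\|h\|\le\frac{\alpha\lambda_k\sqrt{k-1}\,L_kr}{g_{k-1}},\qquad r\le L_k+\sqrt{k-1}\,L_k\|h\|\le L_k+\frac{(k-1)\theta}{g_{k-1}}\,r\le L_k+\frac r4 .$$
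Thus $r\le\frac43L_k$, and
$$1-c^2=\|q\|^2+\|h\|^2\le\frac{16}{27}\frac{\theta}{g_k}+\frac{16}{9}\frac{(k-1)\theta^2}{g_{k-1}^2}\le\frac4{27k}+\frac{k-1}{9k^2}<\frac15 . \tag{5.7}$$
In particular $c>\frac89$. Since $\|f-\gamma_k\|^2=2(1-c)\le2(1-c^2)$, the first inequality in (5.7) implies (4.3).

*Take $v=\gamma_k$.* Then $(\lambda_k-\mu)c=\alpha\mu[f,\gamma_k]\le\alpha\lambda_krL_k\le\frac43\theta$. Hence $\lambda_k-\mu\le\frac32\theta$, which together with (5.4) proves (4.2).

The choice with $(\gamma_k^{[\alpha]},\gamma_k)>0$ exists because $c\ne0$, and it is unique because the eigenvalue is simple. For continuity, take $u_C$ from Lemma 3 with $C_0=\Gamma$. The function $N(S_\alpha u_\Gamma(\alpha))$ is continuous in $\alpha$ and equals $\pm\gamma_k^{[\alpha]}$. Its inner product with $\gamma_k$ never vanishes, so the sign is constant. Replacing the map $C\mapsto u_C$ by its negative if necessary, we have $\gamma_k^{[\alpha]}=N(S_\alpha u_\Gamma(\alpha))$ on $J$. □

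**Proof of Theorem 4.2.** Put $Y_i=X_i-\nu$ and $D_n=\hat\Gamma_n-\Gamma$. Then
$$D_n=\frac1n\sum_{i=1}^n(Y_i\otimes Y_i-\Gamma)-\bar Y\otimes\bar Y .$$
We have $E\|Y_1\otimes Y_1\|_F^2=E\|Y_1\|^4<\infty$ and $E\|\bar Y\otimes\bar Y\|_F=E\|Y_1\|^2/n$. By the central limit theorem,
$$\sqrt n\,D_n\to Z\quad\text{in distribution in }F. \tag{5.8}$$
Since $\Omega_0=\{\hat\Gamma_n\notin U\}$ and $U$ is an open neighborhood of $\Gamma$ in $F_+$, the set $\Omega_0$ is measurable and $P(\Omega_0)\to0$.

For each $k\le K$, keep the map $u_C$ chosen at the end of the preceding proof. On $\Omega_0^c$, define
$$\hat\gamma_k^{[\alpha]}=N\big(S_\alpha u_{\hat\Gamma_n}(\alpha)\big).$$
By Lemmas 1 and 3, this is a measurable element of $C_H(J)$. By Lemma 1 and (2.1), $\hat\lambda_k^{[\alpha]}=\mu_k(S_\alpha\hat\Gamma_nS_\alpha)$ is a measurable element of $C_{\mathbb R}(J)$. Hence $V_n$ is a random element of $\mathcal B$.

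Fix $k$, and abbreviate $S=S_\alpha$, $u=u_\Gamma(\alpha)$, $\gamma=\gamma_k^{[\alpha]}$ and $R=R_k(\alpha)$. The gap $g$ of Lemma 2 for $A=S\Gamma S$, and the number $\|Su\|=1/\|\gamma\|_\alpha$, are continuous and positive on $J$. They are therefore bounded away from zero. By (5.1) and the continuity of operator inversion, $R$ is norm continuous in $\alpha$. Together with Lemma 1, this shows that (4.4) is continuous in $\alpha$. Its two components have norms at most $\|D\|$ and $\|D\|/\min_Jg$. So $\mathcal L:F\to\mathcal B$ is a bounded linear map.

Now let $C=\Gamma+D\in F_+$, with $\|D\|_F$ so small that $C\in U$ and $(u_C(\alpha),u_\Gamma(\alpha))\ge0$ for all $\alpha\in J$. This is possible by Lemma 3. Apply Lemma 2 with $A=S\Gamma S$ and $\Delta=SDS$, noting that $\|\Delta\|\le\|D\|$. Uniformly in $\alpha$,
$$\mu_k(SCS)-\lambda_k^{[\alpha]}=(Su,DSu)+O(\|D\|^2),\qquad Su_C(\alpha)-Su=SRSD\,Su+O(\|D\|^2).$$
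The derivative of $N$ at $Su$ is $(I-\gamma\otimes\gamma)/\|Su\|$, and the second derivative of $N$ is bounded outside any ball centered at the origin. For small $\|D\|_F$, Taylor's formula therefore gives, again uniformly in $\alpha$,
$$N(Su_C(\alpha))-\gamma=(I-\gamma\otimes\gamma)SRSD\gamma+O(\|D\|^2).$$
Since $Su=\gamma/\|\gamma\|_\alpha$, the two linear terms are those of (4.4). Thus there are constants $\varepsilon,M>0$ such that
$$\|V_n-\mathcal L(\sqrt n\,D_n)\|_{\mathcal B}\le M\sqrt n\,\|D_n\|_F^2\qquad\text{whenever }\|D_n\|_F\le\varepsilon .$$
By (5.8), this event has probability tending to one, and the right side is $O_p(n^{-1/2})$. The continuous mapping theorem and Slutsky's lemma give $V_n\to\mathcal LZ$ in distribution. The limit is centered Gaussian, being a bounded linear image of $Z$. □

**Proof of Corollary 4.1.** Theorem 4.2 gives $\|V_n\|_{\mathcal B}=O_p(1)$. Combine this with (4.2), (4.3) and the triangle inequality. □

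**Proof of Corollary 4.2.** In both cases $(V_n,\alpha_n)\to(\mathcal LZ,0)$ in distribution, and evaluation is continuous on $\mathcal B\times J$. So $V_n(\alpha_n)\to(\mathcal LZ)(0)$, whose components are the stated limits. It remains to show that the bias terms are $o_p(n^{-1/2})$. For the eigenvalues, this follows from (4.2).

For the eigenfunctions, it suffices to prove that $\|\gamma_k^{[\alpha]}-\gamma_k\|=o(\sqrt\alpha)$ as $\alpha\to0$. In the proof of Theorem 4.1 we have $\|h\|=O(\alpha)$, $\|q\|\to0$ and $\|q''\|\le2r\le\frac83L_k$. For every smooth $\phi$ with compact support in $(a,b)$, we have $(q'',\phi)=(q,\phi'')\to0$. Hence $q''\to0$ weakly in $H$. By the first inequality in (5.6),
$$\tfrac34g_k\|q\|^2\le-\alpha\mu[p,q]\le\alpha\lambda_k\sum_{j\le k}|(\gamma_j'',q'')|=o(\alpha).$$
Therefore $\|\gamma_k^{[\alpha]}-\gamma_k\|^2\le2(\|q\|^2+\|h\|^2)=o(\alpha)$. □
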